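\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}

\title{A Series Test for Smoothness and for Sufficiency of the Risk-sensitive
Maximum Principle:\\ Multidimensional Forward-Backward Systems with Additive
L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
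\maketitle

\begin{abstract}
We study risk-sensitive control of the drift of a coupled forward-backward
system in $\R^n$ with additive L\'evy noise. The backward component is the
certainty equivalent of the cost. The data are smooth and bounded, apart from
a linear drift and a uniformly convex control cost. We give a series test on
the L\'evy measure. It asks that the small jumps be sufficiently active, at the
same scales, in all directions missed by the Brownian part. Under this test, in
every dimension and on every horizon, the Bellman equation has a smooth
solution and the maximum principle singles out the optimal control. No
convexity in the state and no monotonicity are assumed, and the L\'evy measure
may be atomic, asymmetric and lacunary. For L\'evy measures that are balanced
on dyadic shells, the test is also necessary, and it amounts to unbounded
variation in every direction. Without balance, that simpler criterion for
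smoothness is false: we construct a planar L\'evy process with unbounded
variation in every direction for which a Bellman equation with smooth data has
no smooth solution.
\end{abstract}

\section{Introduction}

The stochastic maximum principle (SMP in short) goes back to Kushner
\cite{Kushner} and Bismut \cite{Bismut}. Peng \cite{Peng} treated general
control domains. Systems with jumps were studied by Tang and Li \cite{TangLi}
and by Framstad, \O ksendal and Sulem \cite{FOS}, and exponential costs by Lim
and Zhou \cite{LimZhou} and Djehiche, Tembine and Tempone \cite{DTT}. Khallout
and Chala \cite{KC} sought conditions that are both necessary and sufficient
for risk-sensitive control of a fully coupled forward-backward stochastic
differential equation (FBSDE in short) with jumps. The necessary conditions
have since been extended, see \cite{LinShi1,LinShi2,HLW}. The sufficient
condition of \cite{KC} requires a convex Hamiltonian and a convex terminal
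cost. Solvability of coupled systems with jumps on long horizons is usually
obtained from monotonicity \cite{Wu,FG}.

A cash flow problem, in the spirit of \cite{KC}, shows why one wants to remove
these assumptions. An insurer holds reserves $x(t)\in\R^n$ in $n$ lines of
business and injects capital at rate $v(t)$. Premiums and claims are described
by a L\'evy process $L$:
\begin{equation}\label{cash}
dx=(Bx+v)\,dt+dL,\qquad
J^\theta(v)=\E\exp\theta\Big[\int_0^T\tfrac12|v|^2dt+\Phi(x(T))\Big].
\end{equation}
If $\Phi$ is a bounded penalty for missing a solvency target, it is not convex.
Is a control that satisfies the SMP nevertheless optimal?

For nondegenerate Brownian noise the answer is yes. The Bellman equation has a
smooth solution, and this solution decouples the optimality system, as in Ma,
Protter and Yong \cite{MPY} and Delarue \cite{Delarue}. With jumps one is led
to the regularity of nonlocal Hamilton--Jacobi and Burgers equations. For the
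fractional Laplacian, solutions are regular when the order exceeds one
\cite{DI} or equals one \cite{KNS,Silvestre,CV}, and shocks can form below
order one \cite{ADV,KNS}. Schwab and Silvestre \cite{SS} allow very irregular
kernels of a fixed order. Dabkowski, Kiselev, Silvestre and Vicol \cite{DKSV}
found the exact threshold in dimension one for a class of symmetric monotone
densities, namely divergence of the first moment of the small jumps. These
works use a density for the L\'evy measure.

The purpose of this paper is to treat L\'evy measures with no density, symmetry
or order, in any dimension. We consider the system \eqref{EQ} below. The
control enters the drift additively at a uniformly convex cost, the noise is
additive, and the remaining coefficients are smooth and bounded apart from a
linear drift. We prove three results.

\begin{enumerate}
\item Under the series test $(\mathbf H_3)$, the Bellman equation has a smooth
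solution (Theorem \ref{smooth}). The optimality FBSDE then has exactly one
solution with bounded backward components, and it is the unique optimal process
(Theorem \ref{NSC}).
\item If some projection of $L$ has bounded variation, then for suitable data
the SMP has a solution that is not optimal (Theorem \ref{fail}). For balanced
L\'evy measures this gives an exact criterion (Theorem \ref{iff}). That class
includes all processes with independent identically distributed coordinates.
\item In the plane, unbounded variation in every direction does \emph{not}
imply smoothness (Theorem \ref{rot}). A slowly rotating front can evade the
jumps one scale after another. So it matters whether different directions are
active at the same scales.
\end{enumerate}

To our knowledge, neither the first result nor the third appears in the
literature. The first is proved in two steps. We find one scale at which the
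gradient oscillates little, and we deduce a bound on the Hessian. This division
follows the ``only small shocks'' method of Constantin and Vicol \cite{CV}, but
both steps need other arguments, because jumps on a lattice do not damp
oscillations that have the period of the lattice. Our main device is to apply
twice the difference between the gradient and a discrete gradient built from
the jumps. The resulting matrix measures the undamped oscillations. Up to small
errors, it satisfies an inequality that is quadratic in the matrix itself, and
so it stays small.

Section 2 states the problem. Section 3 proves smoothness, and Section 4 treats
the optimality conditions. Section 5 returns to \eqref{cash} and constructs the
planar example. Section 6 contains closing remarks.

\section{Problem and settings}

Let $(\cF_t)_{t\ge0}$ be the augmented filtration of a Brownian motion $W$ and
an independent Poisson measure $N$ on $\R_+\times\Gamma$, where
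$\Gamma=\R^n\setminus\{0\}$. The intensity of $N$ is $dt\,m(d\lambda)$, with
$\int1\wedge|\lambda|^2\,m(d\lambda)<\infty$, and $\tilde N$ is the compensated
measure. For a constant matrix $\sigma$, possibly zero, put
\[
dL=\sigma\,dW+\int_{|\lambda|\le1}\lambda\,\tilde N(dt,d\lambda)
+\int_{|\lambda|>1}\lambda\,N(dt,d\lambda).
\]
The projection $\xi\cdot L$ has unbounded variation if and only if
$\sigma^\top\xi\ne0$ or $\int_{|\lambda|\le1}|\lambda\cdot\xi|\,m(d\lambda)
=\infty$, see \cite[Theorem 21.9]{Sato}.

\begin{notation}
The risk parameter $\theta\in\R$ is fixed, and
$e_\theta(y)=\int_0^ye^{\theta s}ds$. We write
$\delta_h\phi(x)=\phi(x+h)-\phi(x)$ and
\[
\cL\phi=\tfrac12\tr(\sigma\sigma^\top D^2\phi)+\int_\Gamma
\big(\delta_\lambda\phi-1_{|\lambda|\le1}\lambda\cdot\nabla\phi\big)m(d\lambda).
\]
The positive constants $c,C$ may change from line to line.
\end{notation}

The \emph{data} are a horizon $T>0$ and coefficients satisfying the following
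assumptions.

\medskip\noindent$\mathbf H_1$: $B$ is an $n\times n$ matrix. The functions
$b(t,x,y)\in\R^n$, $f(t,x,y)\in\R$ and $\Phi(x)\in\R$ are $C^\infty$ and
bounded together with all their derivatives.

\medskip\noindent$\mathbf H_2$: $\ell\in C^\infty(\R^n)$, and $D^2\ell$ lies
between two positive multiples of $\Id$.

\medskip The controlled system is
\begin{equation}\label{EQ}
\left\{\begin{aligned}
dx&=\big(Bx+b(t,x,y)+v\big)dt+dL,\\
dy&=-\Big(f(t,x,y)+\ell(v)+\tfrac\theta2|z|^2
+\int_\Gamma(e_\theta(r)-r)\,m(d\lambda)\Big)dt\\
&\qquad+z\cdot dW+\int_\Gamma r\,\tilde N(dt,d\lambda),\\
x(0)&=d,\qquad y(T)=\Phi(x(T)).
\end{aligned}\right.
\end{equation}

\begin{definition}
An admissible process is a predictable $\R^n$-valued control $v$ together with
a solution $(x,y,z,r)$ of \eqref{EQ}, such that $v,z,r$ are square integrable
and $y,r$ are bounded. It is optimal if it minimizes $y(0)$.
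\end{definition}

For bounded $v$, It\^o's formula gives
\[
e^{\theta y(0)}=J^\theta(v):=\E\exp\theta\Big[\int_0^T
\big(f(t,x,y)+\ell(v)\big)dt+\Phi(x(T))\Big].
\]
This is the logarithmic transformation of El Karoui and Hamad\`ene \cite{EH}.
Thus $y$ is the certainty equivalent of the remaining cost, and it feeds back
into the drift. For $\theta=0$, $y(0)$ is the expected cost.

Let $H(t,x,y,v,p)=(Bx+b+v)\cdot p+f+\ell(v)$. The adjoint equation, normalized
as in Hu, Ji and Xue \cite{HJX}, is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=-\Big(H_x+H_yp+\theta qz+\int_\Gamma(e^{\theta r}-1)\pi\,m(d\lambda)\Big)dt\\
&\qquad+q\,dW+\int_\Gamma\pi\,\tilde N(dt,d\lambda),\\
p(T)&=\nabla\Phi(x(T)).
\end{aligned}\right.
\end{equation}

\begin{definition}
An extremal is an admissible process together with a solution of \eqref{adj},
with $p,\pi$ bounded and $q,\pi$ square integrable, such that $v$ minimizes
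$H$. That is, $\nabla\ell(v)+p=0$ almost everywhere.
\end{definition}

The Bellman equation is
\begin{equation}\label{HJB}
\begin{aligned}
&\partial_tV+\tfrac12\tr(\sigma\sigma^\top D^2V)
+\tfrac\theta2|\sigma^\top\nabla V|^2+\min_vH(t,x,V,v,\nabla V)\\
&\quad+\int_\Gamma\big(e_\theta(\delta_\lambda V)
-1_{|\lambda|\le1}\lambda\cdot\nabla V\big)m(d\lambda)=0,\qquad V(T)=\Phi.
\end{aligned}
\end{equation}
We call $\phi(t,x)$ \emph{smooth} if $\phi$ and
$\partial_t\phi+Bx\cdot\nabla\phi$ are bounded and continuous together with all
their $x$-derivatives. Our test on the noise is the following.

\medskip\noindent$\mathbf H_3$: There is $\kappa\in(0,1)$ such that
\[
\sum_{k\ge1}2^{-k}I_k=\infty,\qquad
I_k=\inf\big\{m(\Lambda_k(\xi)):|\xi|=1,\ \sigma^\top\xi=0\big\},
\]
where $\Lambda_k(\xi)=\{\lambda:|\lambda|\le2^{-k},\
|\lambda\cdot\xi|\ge\kappa2^{-k}\}$ and $\inf\emptyset=\infty$.

\begin{definition}
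Let $\Gamma_k=\{2^{-k-1}<|\lambda|\le2^{-k}\}$. The measure $m$ is balanced if
there is $c_0>0$ such that
$\int_{\Gamma_k}(\lambda\cdot\xi)^2dm\ge c_0\int_{\Gamma_k}|\lambda|^2dm$ for
all large $k$ and all unit vectors $\xi$.
\end{definition}

\begin{proposition}\label{bal}
If $m$ is balanced and $L$ has unbounded variation in every direction, then
$(\mathbf H_3)$ holds.
\end{proposition}

\begin{proof}
We may assume $\ker\sigma^\top\ne\{0\}$. Then $\sum_k2^{-k}m(\Gamma_k)=\infty$.
Balance gives
$\frac{c_0}4m(\Gamma_k)\le m(\Lambda_k(\xi))+\kappa^2m(\Gamma_k)$ for large
$k$. Take $\kappa^2=c_0/8$.
\end{proof}

\begin{remark}
The measure $m$ is balanced if the coordinates of $L$ are independent and
identically distributed, or if $m$ is invariant under an irreducible group of
orthogonal matrices. In both cases $\int_{\Gamma_k}\lambda\lambda^\top dm$ is a
multiple of $\Id$.

The test does not make $\cL$ a smoothing operator. Take $\sigma=0$ and
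independent coordinates with L\'evy measure giving mass $2^{k!}$ to the point
$2^{-k!}$, $k\ge1$. Then $(\mathbf H_3)$ holds. But the characteristic function
of a coordinate tends to $1$ in modulus along the frequencies $2\pi2^{k!}$, so
$L(t)$ has no density.
\end{remark}

\section{Auxiliary process and smoothness of the value function}

\subsection{Expected exponential utility}

For $Y=e_\theta(y)$ and $P=e^{\theta y}p$, define
\[
K(t,x,Y,P)=e^{\theta y}\min_vH(t,x,y,v,p),\qquad F=K_x+K_YP.
\]
If $v$ is the minimizer, then
\begin{equation}\label{K}
\begin{gathered}
K_P=Bx+b+v,\qquad K-P\cdot K_P=e^{\theta y}(f+\ell(v)),\qquad
K_x=e^{\theta y}H_x,\\
K_Y=H_y+\theta(f+\ell(v)),\qquad K_{PP}=-e^{-\theta y}(D^2\ell(v))^{-1}.
\end{gathered}
\end{equation}
In terms of $w=e_\theta(V)$, equation \eqref{HJB} becomes
\begin{equation}\label{w}
\partial_tw+\cL w+K(t,x,w,\nabla w)=0,\qquad w(T)=e_\theta(\Phi).
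\end{equation}
We use the maximum principle for bounded solutions of linear
integro-differential inequalities. The drift $Bx$ causes no difficulty, since
the substitution $x\mapsto e^{tB}x$ removes it.

\begin{lemma}\label{lip}
A smooth solution of \eqref{HJB} on $[t_0,T]$ satisfies $|V|+|\nabla V|\le C$.
The constant does not depend on $t_0,\sigma,m$, and depends on $\Phi$ only
through bounds for $|\Phi|$ and $|\nabla\Phi|$.
\end{lemma}

\begin{proof}
Write $\min_vH=(Bx+\beta)\cdot\nabla V+f+\min\ell$ with $\beta$ bounded, and
write $e_\theta(\delta_\lambda V)$ as a positive multiple of $\delta_\lambda V$.
The maximum principle gives
$|V|\le\|\Phi\|_\infty+T\|f+\min\ell\|_\infty$. Next let
\begin{align*}
\mathcal B\phi={}&\partial_t\phi+(H_p+\theta\sigma\sigma^\top\nabla V)\cdot\nabla\phi
+\tfrac12\tr(\sigma\sigma^\top D^2\phi)\\
&+\int_\Gamma\big(e^{\theta\delta_\lambda V}\delta_\lambda\phi
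-1_{|\lambda|\le1}\lambda\cdot\nabla\phi\big)m(d\lambda).
\end{align*}
For a unit vector $\xi$, equation \eqref{HJB} and the relation
$\nabla\ell(v)=-\nabla V$ give
\begin{align*}
\mathcal B\,\partial_\xi V&=-H_x\cdot\xi-H_y\partial_\xi V\ge-C(1+|\nabla V|^2),\\
\mathcal B\,e_{-\theta}(V)&=-e^{-\theta V}(f+\ell(v))\le C-c|\nabla V|^2.
\end{align*}
Hence $\mathcal B(\partial_\xi V-C'e_{-\theta}(V))\ge-C$ for a large $C'$, and
the maximum principle bounds $\partial_\xi V$ from above.
\end{proof}

Until Theorem \ref{smooth}, $w$ is a smooth solution on $[0,T]$ of \eqref{w}
with $\cL$ replaced by $\cL+\mu\Delta$, where $\mu\ge0$. We add the
corresponding independent Brownian motion to $L$ and keep the notation $\cL$,
$L$. The letter $\sigma$ still denotes the original matrix. Constants may
depend on the data and on $\theta,\sigma,m,\kappa$, but not on $\mu$ or on the
scale chosen below.

By Lemma \ref{lip}, $(w,\nabla w)$ stays in a fixed compact convex subset of
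$e_\theta(\R)\times\R^n$. There $K_{PP}\le-c\,\Id$, and $K-Bx\cdot P$ has
bounded derivatives of all orders. Put
\[
\Upsilon=(x,w,\nabla w),\qquad a=K_P(t,\Upsilon),\qquad
\cA=\partial_t+a\cdot\nabla+\cL.
\]
The \emph{auxiliary process} is the solution of $dX=a(s,X)ds+dL$ with $X(t)=x$.
We abbreviate $\E\int_t^T\phi(s,X(s))ds$ to $\E\int\phi$. For smooth $\phi$,
the process $\phi(s,X(s))$ has drift $\cA\phi$ and a true martingale part.
Applying this to $|\phi|^2$ gives
\begin{equation}\label{QV}
\E\int\Big(|\sigma^\top\nabla\phi|^2+\int_\Gamma|\delta_\lambda\phi|^2dm\Big)
\le\|\phi(T)\|_\infty^2+2\,\E\int|\phi||\cA\phi|.
\end{equation}

Primes on $K$ denote derivatives in $(x,Y,P)$. For fixed $(t,x)$ consider the
Taylor remainder
\[
\Psi(x')=K(\Upsilon(x'))-K(\Upsilon(x))
-K'(\Upsilon(x))\big(\Upsilon(x')-\Upsilon(x)\big).
\]
Let $\cP$ be a linear operator, built from derivatives and bounded translations
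with constant coefficients, that annihilates affine functions. Applying $\cP$
to \eqref{w} gives
\begin{equation}\label{chain}
(\cA+K_Y)\cP w\,(t,x)=-\cP\Psi(x).
\end{equation}
One such operator is $\cP_h=h\cdot\nabla-\delta_h$.

\begin{lemma}\label{basic}
There is $C_1$ such that $A:=C_1\Id-D^2w\ge\Id$. It has the same dependence as
the constant of Lemma \ref{lip}, and also depends on an upper bound for
$D^2\Phi$. Put
\[
g_h=C_1h-\delta_h\nabla w,\qquad\Theta_h=\cP_hw+\tfrac12C_1|h|^2.
\]
Then $|h|\le|g_h|$, $|\delta_h\Upsilon|\le C|g_h|$,
$0\le\Theta_h\le h\cdot g_h$, and
\begin{gather}
\cA\tr A\le C-c|A|^2,\qquad\cA\Theta_h\le C|h|^2-c|g_h|^2,\label{sign}\\
|\cA A|\le C|A|^2,\qquad|\cA\Theta_h|\le C|g_h|^2,\qquad
|\cA g_h|\le C|g_h||A(\cdot+h)|,\label{size}\\
\tr(\sigma^\top A\sigma)\le C.\label{gauss}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{chain}, $(\cA+K_Y)D^2w=-K''[\nabla\Upsilon,\nabla\Upsilon]$. For a
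unit vector $\xi$, the bound $K_{PP}\le-c\,\Id$ therefore gives
\[
(\cA+K_Y)\partial_\xi^2w\ge c|\nabla\partial_\xi w|^2-C.
\]
The Feynman--Kac formula bounds $\partial_\xi^2w$ from above. The estimates for
$\cA\tr A$ and $\cA A$ follow from the same identity.

The function $C_1|x|^2/2-w$ has Hessian $A\ge\Id$. The increment of its
gradient is $g_h$, and its first-order Taylor remainder is $\Theta_h$. This
gives the three elementary inequalities.

By \eqref{chain}, $(\cA+K_Y)\cP_hw=\Psi(x+h)$. This is $O(|g_h|^2)$ and is at
most $C|h|^2-c|\delta_h\nabla w|^2$. Since $|\cP_hw|\le C|h||g_h|$, we obtain
the estimates for $\cA\Theta_h$. The estimate for $\cA g_h$ follows from
\[
\cA\nabla w=-F(t,\Upsilon),\qquad
\cA\delta_h\phi=\delta_h\cA\phi-\delta_ha\cdot\nabla\phi(\cdot+h).
\]

Finally, \eqref{QV} with $\phi=\nabla w$ gives $\E\int|D^2w\,\sigma|^2\le C$.
The identity for $D^2w$ gives
$|\cA\tr(\sigma^\top A\sigma)|\le C(1+|D^2w\,\sigma|^2)$, and \eqref{gauss}
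follows.
\end{proof}

If $\ker\sigma^\top=\{0\}$, then \eqref{gauss} already bounds $D^2w$. In the
next two lemmas we assume $\ker\sigma^\top\neq\{0\}$. Then $I_k\le C4^k$.

\subsection{Choice of a scale}

Let $\omega(\rho)=\sup\{|g_h(t,x)|:t\in[0,T],\ x\in\R^n,\ |h|\le\rho\}$. Note
that $\omega(\rho)\ge\rho$ and $\omega(1)\le C$.

\begin{lemma}\label{scale}
Assume $(\mathbf H_3)$. For each $\eta\in(0,1)$ there is $k_0$, independent of
$\mu$, such that for some $k\le k_0$, with $\rho=2^{-k}$,
\begin{equation}\label{good}
\omega(2\rho)\le\eta\min(1,\rho I_k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge1$ and put $\rho=2^{-k}$, $\bar\omega=\omega(2\rho)$. We claim that,
with $c\le1$,
\begin{equation}\label{loss}
\omega(\kappa\rho/8)\le\bar\omega-c\min(\bar\omega,\rho I_k)+C\rho.
\end{equation}
Take $(t,x)$ and $|h_0|\le\kappa\rho/8$, and let $g^0=g_{h_0}(t,x)$. We must
bound $|g^0|$ by the right side of \eqref{loss}. So we may assume that
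$|g^0|/\rho$ exceeds a large constant.

By \eqref{gauss} and the Cauchy--Schwarz inequality for the matrix
$\int_0^1A(t,x+sh_0)ds$, we have
$|\sigma^\top g^0|^2\le Ch_0\cdot g^0\le C\rho|g^0|$. Hence $\xi=g^0/|g^0|$ is
within $\kappa/4$ of a unit vector $\xi'\in\ker\sigma^\top$. On
$\Lambda_k(\xi')$ we then have $|\lambda\cdot\xi|\ge3\kappa\rho/4$.

\emph{Step 1: two auxiliary processes.} Start $X$ at $x$ and $X'$ at $x+h_0$,
with the same noise. Then $h=X'-X$ satisfies $\dot h=\delta_ha$, so
$|\dot h|\le C\bar\omega$ as long as $|h|\le2\rho$. With
$\tau=c\rho/\bar\omega$ and $c$ small, we get $|h|\le\kappa\rho/4$ on
$[t,(t+\tau)\wedge T]$.

On this interval $g(s)=g_{h(s)}(s,X(s))$ satisfies $|g|\le\bar\omega$. Its
drift is $C_1\delta_ha+\delta_h[F(s,\Upsilon)]$, which is $O(\bar\omega)$.
Therefore
\[
Z(s)=\bar\omega-\xi\cdot g(s)+C\bar\omega(t+\tau-s)
\]
is a nonnegative supermartingale, and $Z(t)\le\bar\omega-|g^0|+C\rho$. If
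$t+\tau>T$, then $Z(T)\ge\bar\omega-C\rho$, so $|g^0|\le C\rho$. We may thus
assume $t+\tau\le T$.

\emph{Step 2: the effect of one jump.} Suppose that $L$ jumps by
$\lambda\in\Lambda_k(\xi')$ at a time $s\in(t,t+\tau]$. We show that
$\max(Z(s-),Z(s))\ge\gamma\bar\omega$, where $\gamma>0$ depends only on
$\kappa$.

If not, both $g^-=g(s-)$ and $g^+=g(s)$ are within $\sqrt{2\gamma}\,\bar\omega$
of $\bar\omega\xi$. Let $e=g_\lambda(s,X(s-))$. Up to a common constant, the
monotone map $x\mapsto C_1x-\nabla w(s,x)$ takes the values
\[
0,\quad g^-,\quad e,\quad e+g^+\qquad\text{at the points}\qquad
X(s-)+\{0,\ h,\ \lambda,\ \lambda+h\}.
\]
These points are within $2\rho$ of each other, so $|e-g^-|\le\bar\omega$ and
$|e+g^+|\le\bar\omega$. Thus
$|e\pm\bar\omega\xi|\le(1+\sqrt{2\gamma})\bar\omega$, and the parallelogram
law gives $|e|\le C\gamma^{1/4}\bar\omega$. If $\lambda\cdot\xi>0$,
monotonicity yields
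\[
0\le(e-g^-)\cdot(\lambda-h)\le\bar\omega\rho\,(C\gamma^{1/4}-\kappa/2),
\]
which is false for small $\gamma$. If $\lambda\cdot\xi<0$, use
$(e+g^+)\cdot(\lambda+h)\ge0$ in the same way.

\emph{Step 3: summation.} Such a jump occurs with probability at least
$1-e^{-I_k\tau}$. The maximal inequality for $Z$ gives
\[
\gamma\bar\omega(1-e^{-I_k\tau})\le\bar\omega-|g^0|+C\rho,
\]
which proves \eqref{loss}. The differences
$\omega(2^{1-k})-\omega(\kappa2^{-k-3})$ have sum at most $C\omega(1)$. Hence
\[
\sum_k\min\big(\omega(2^{1-k}),2^{-k}I_k\big)\le C.
\]
If \eqref{good} fails for all $k\le k_0$, this implies
$\eta\sum_{k\le k_0}\min(1,2^{-k}I_k)\le C$. By $(\mathbf H_3)$, that is
impossible for large $k_0$.
\end{proof}

\subsection{The bound on the Hessian}

\begin{lemma}\label{hess}
There is $\eta>0$, independent of $k$ and $\mu$, such that \eqref{good} implies
$|A|\le CI_k$ on $[0,T]\times\R^n$.
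\end{lemma}

\begin{proof}
Write $I=I_k$. By \eqref{good}, we have $\rho\le\eta$, $\eta I\ge1$, and
$|g_h|\le\eta\min(1,\rho I)$ for $|h|\le2\rho$. Constants in this proof depend
neither on $\eta$ nor on the number $\varepsilon$ introduced below.

\emph{Step 1: a discrete gradient.} Fix a finite $\kappa/4$-net of the unit
sphere of $\ker\sigma^\top$. Let $\nu$ be the average, over $\xi$ in the net,
of the normalized restrictions of $m$ to $\Lambda_k(\xi)$. Then $\nu$ is a
probability measure on $\{|h|\le\rho\}$, and $I\nu\le m$.

Put $\Pi=\rho^{-2}\int hh^\top\nu(dh)$. A unit vector $\xi$ within $\kappa/4$
of that sphere satisfies $\xi\cdot\Pi\xi\ge c$. Every other unit vector
satisfies $|\sigma^\top\xi|\ge c$. So
\begin{equation}\label{frame}
\Pi^2+\sigma\sigma^\top\ge c\,\Id.
\end{equation}
Define
\[
\nabla_\nu\phi=\rho^{-2}\!\int h\,\delta_h\phi\,\nu(dh),\qquad
\cR\phi=\Pi\nabla\phi-\nabla_\nu\phi=\rho^{-2}\!\int h\,\cP_h\phi\,\nu(dh),
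\]
and
\[
Q=(\cR_i\cR_jw)_{i,j},\quad M=\tr A+\rho^{-2}\!\int\Theta_h\,d\nu,\quad
U^2=|A|^2+\rho^{-2}\!\int|g_h|^2d\nu.
\]
We have $1\le M\le CU$. By \eqref{sign}, $\cA M\le C-cU^2$, so
\begin{equation}\label{U}
\E\int U^2\le CM(t,x).
\end{equation}

Suppose that, for a small $\varepsilon>0$,
\begin{equation}\label{boot}
|Q|\le\varepsilon M\quad\text{on }[t_0,T]\times\R^n.
\end{equation}
We shall improve this bound. From now on $t\ge t_0$. For
$|h|,|\lambda|\le\rho$ we have $|\delta_h\nabla w|\le C\eta\rho I$ and
$|\delta_\lambda\delta_hw|\le C\eta\rho^2I$. Hence
$Q=\Pi D^2w\,\Pi+O(\eta I)$. By \eqref{frame} and \eqref{gauss},
\[
\tr A\le C(|Q|+\eta I)\le C\varepsilon\tr A+C\eta I.
\]
For small $\varepsilon$ it follows that
\begin{equation}\label{sup}
|A|\le C\eta I\quad\text{on }[t_0,T]\times\R^n.
\end{equation}

\emph{Step 2: increments along the jumps are small on average.} Let
\begin{align*}
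\Xi^2={}&\int|\delta_\lambda A|^2\nu(d\lambda)
+\rho^{-2}\int|\sigma^\top\nabla\Theta_h|^2\nu(dh)\\
&+\iint\big(\rho^{-2}|\delta_\lambda g_h|^2
+\rho^{-4}|\delta_\lambda\Theta_h|^2\big)\nu(dh)\nu(d\lambda).
\end{align*}
Let $\phi$ be one of $A$, $g_h/\rho$, $\Theta_h/\rho^2$, with $|h|\le\rho$.
Then $|\phi(T)|\le C$. By \eqref{size} and \eqref{sup},
\[
|\phi||\cA\phi|\le C\eta I\,\big(|A|^2+\rho^{-2}|g_h|^2\big).
\]
After integration in $h$, and by \eqref{U}, the right side of \eqref{QV} is at
most $C\eta IM(t,x)$. Since $\nu\le m/I$ and $\rho^2I\le C$, we obtain
\begin{equation}\label{Xi}
\E\int\Xi^2\le C\eta M(t,x).
\end{equation}

\emph{Step 3: the equation for $Q$.} By \eqref{chain},
\[
(\cA+K_Y)Q_{ij}=-\rho^{-4}\iint h_i\lambda_j\,\cP_h\cP_\lambda\Psi(x)\,
\nu(dh)\nu(d\lambda).
\]
Write $\partial_h=h\cdot\nabla$ and $K''=K''(\Upsilon(x))$. Since $\Psi$ and
$\nabla\Psi$ vanish at $x$,
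\[
\cP_h\cP_\lambda\Psi(x)=K''[\partial_h\Upsilon,\partial_\lambda\Upsilon]
-\partial_\lambda\Psi(x+h)-\partial_h\Psi(x+\lambda)
+\delta_h\delta_\lambda\Psi(x).
\]
All increments of $\Upsilon$ over distances at most $2\rho$ are $O(\eta)$.
Also $|\partial_\lambda\Upsilon|\le C\rho|A|$ and
$|\delta_h\partial_\lambda\Upsilon|\le C\rho(\eta+|\delta_hA|)$. Hence
\begin{align*}
\partial_\lambda\Psi(x+h)
&=\big(K'(\Upsilon(x+h))-K'(\Upsilon(x))\big)\partial_\lambda\Upsilon(x+h)\\
&=K''[\delta_h\Upsilon,\partial_\lambda\Upsilon]
+O\big(\rho|g_h|(|\delta_hA|+\eta|A|)\big),
\end{align*}
and likewise with $h$ and $\lambda$ exchanged.

Next,
$\delta_{h+\lambda}\Upsilon=\delta_h\Upsilon+\delta_\lambda\Upsilon
+\delta_h\delta_\lambda\Upsilon$. Expanding $\Psi$ to second order at
$x+h+\lambda$, $x+h$ and $x+\lambda$ gives
\begin{align*}
\delta_h\delta_\lambda\Psi(x)={}&K''[\delta_h\Upsilon,\delta_\lambda\Upsilon]
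+O\big((|g_h|+|g_\lambda|)|\delta_h\delta_\lambda\Upsilon|\big)\\
&+O\big(|\delta_h\delta_\lambda\Upsilon|^2+\eta|g_h|^2+\eta|g_\lambda|^2\big).
\end{align*}
Here
$\delta_h\delta_\lambda\Upsilon=(0,\ h\cdot\delta_\lambda\nabla w
-\delta_\lambda\Theta_h,\ -\delta_\lambda g_h)$. Its norm in
$L^2(\nu\otimes\nu)$ is at most $C\rho(\eta+\Xi)$.

The four main terms add up to $K''[\cP_h\Upsilon,\cP_\lambda\Upsilon]$.
Integrating and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{key}
(\cA+K_Y)Q_{ij}=-K''[\cR_i\Upsilon,\cR_j\Upsilon]+O(U\Xi+\Xi^2+\eta U^2).
\end{equation}
Now $\cR_i\Upsilon=(0,\cR_iw,\nabla\cR_iw)$, and $|\cR w|\le C\eta$. The
function $\cR w$ differs by a constant from $\rho^{-2}\int h\Theta_h\,d\nu$, so
$|\nabla_\nu\cR w|+|\sigma^\top\nabla\cR w|\le C\Xi$. Since
$\Pi\nabla\cR w=Q+\nabla_\nu\cR w$, inequality \eqref{frame} gives
$|\nabla\cR w|\le C(|Q|+\Xi)$. Therefore
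\[
|(\cA+K_Y)Q|\le C\big(|Q|^2+U\Xi+\Xi^2+\eta U^2\big).
\]

\emph{Step 4: closing the estimate.} The terminal value is smooth, so
$|Q(T)|\le C\rho^2\le C\eta$. The Feynman--Kac formula, together with
\eqref{U}, \eqref{boot} and \eqref{Xi}, yields
\[
|Q(t,x)|\le C(\varepsilon^2+\sqrt\eta)\,M(t,x),\qquad t\ge t_0.
\]
Choose first $\varepsilon$ and then $\eta$ so small that the right side is at
most $\varepsilon M/2$, and that $|Q(T)|\le\varepsilon/2$.

The function $t\mapsto\sup_x|Q|/M$ is continuous. Indeed $Q/M$ is smooth, so
$(Q/M)(t,e^{tB}x)$ is Lipschitz in $t$ uniformly in $x$. Hence \eqref{boot}
holds with $t_0=0$, and \eqref{sup} proves the lemma.
\end{proof}

\begin{theorem}\label{smooth}
(Smoothness.) Under $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3)$,
equation \eqref{HJB} has a unique smooth solution on $[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
Uniqueness follows from the maximum principle applied to the difference of two
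solutions of \eqref{w}, and does not need $(\mathbf H_3)$.

Let $\mu\in(0,1]$. The semigroup $S_t$ generated by
$Bx\cdot\nabla+\cL+\mu\Delta$ satisfies
\[
\|\nabla S_t\phi\|_\infty\le C_\mu t^{-1/2}\|\phi\|_\infty,\qquad
\nabla S_t\phi=e^{tB^\top}S_t\nabla\phi.
\]
The contraction principle in Duhamel's formula gives a local smooth solution
$w^\mu$. In each differentiated Duhamel formula the highest derivative enters
linearly. So the solution continues as long as $(w^\mu,\nabla w^\mu)$ stays in
a compact subset of $e_\theta(\R)\times\R^n$. By Lemma \ref{lip} it is global.

Estimate \eqref{gauss} and Lemmas \ref{scale} and \ref{hess} bound $D^2w^\mu$
uniformly in $\mu$. For $j\ge3$, once the lower derivatives are bounded,
differentiating \eqref{w} gives $|\cA D^jw^\mu|\le C_j(1+|D^jw^\mu|)$. By
Gronwall's lemma and induction, all $x$-derivatives are bounded uniformly in
$\mu$. The equation then bounds those of
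$\partial_tw^\mu+Bx\cdot\nabla w^\mu$. As $\mu\to0$, a subsequence converges
locally uniformly with all its $x$-derivatives. By dominated convergence, the
limit is a smooth solution.
\end{proof}

\begin{remark}
Take $\theta=0$, $B=0$, $b=f=0$ and $\ell=|v|^2/2$, and reverse time. Under
$(\mathbf H_3)$, the equation $\partial_sw+\frac12|\nabla w|^2=\cL w$ in $\R^n$
has a global smooth solution for every initial value in $C_b^\infty$. Its
gradient solves the vector Burgers equation with dissipation $\cL$.
\end{remark}

\section{Risk-sensitive necessary and sufficient optimality conditions}

\begin{theorem}\label{NSC}
(Necessary and sufficient conditions.) Assume $(\mathbf H_1)$ and
$(\mathbf H_2)$. Suppose that \eqref{HJB} has a smooth solution $V$, as it does
under $(\mathbf H_3)$. Then for each $d$ there is exactly one extremal and
exactly one optimal process, and they coincide. They are given by
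\[
y=V(t,x),\qquad p=\nabla V(t,x),\qquad
v=(\nabla\ell)^{-1}\big(-\nabla V(t,x(t-))\big).
\]
\end{theorem}

\begin{proof}
We use the decoupling argument of \cite{MPY}. Put $Y=e_\theta(y)$ and
$P=e^{\theta y}p$. By It\^o's formula, the backward equations in \eqref{EQ} and
\eqref{adj} say that $Y$ and $P$ have the drifts
\begin{equation}\label{drifts}
-e^{\theta y}(f+\ell(v))\qquad\text{and}\qquad
-e^{\theta y}H_x-\big(H_y+\theta(f+\ell(v))\big)P.
\end{equation}
When $v$ minimizes $H$, \eqref{K} shows that $x,Y,P$ have the drifts $K_P$,
$P\cdot K_P-K$ and $-F$, evaluated at $(t,x,Y,P)$.

\emph{Existence.} Let $x$ be the auxiliary process started from $d$ at time
$0$, and put $(Y,P)=(w,\nabla w)(t,x)$. By \eqref{w}, these processes have the
required drifts and terminal values. So they define an extremal.

\emph{Uniqueness.} For any extremal, let $D=(Y-w(t,x),\ P-\nabla w(t,x))$ and
$\hat a=K_P(t,x,Y,P)$. The two components of $D$ have the drifts
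\begin{gather*}
K(t,\Upsilon)-K(t,x,Y,P)+\hat a\cdot(P-\nabla w),\\
F(t,\Upsilon)-F(t,x,Y,P)-D^2w\,(\hat a-a).
\end{gather*}
The terms containing $Bx$ cancel and $D^2w$ is bounded, so both drifts are
$O(|D|)$. Since $D$ is bounded and $D(T)=0$, we have
$\E|D(t)|\le C\int_t^T\E|D(s)|ds$. Thus $D=0$, and $x$ is the auxiliary
process.

\emph{Optimality.} For any admissible process, let
\[
G=(Bx+b(t,x,y)+v)\cdot\nabla w+e^{\theta y}(f(t,x,y)+\ell(v))
-K(t,x,Y,\nabla w).
\]
By the definition of $K$, $G\ge0$. The process $Y-w(t,x)$ has drift
$-G-\beta(Y-w)$, where $\beta$ is a bounded average of $K_Y$. Hence
\[
Y(0)-w(0,d)=\E\int_0^Te^{\int_0^t\beta\,ds}G\,dt\ge0.
\]
Equality holds only if $G=0$. In that case $Y=w(t,x)$, and strict convexity of
$\ell$ forces the stated feedback.
\end{proof}

We turn to the converse. Fix a unit vector $\xi$ and take
\begin{equation}\label{plain}
B=0,\qquad b=f=0,\qquad\ell(v)=|v|^2/2,\qquad\Phi(x)=\varphi(\xi\cdot x).
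\end{equation}
We use only controls parallel to $\xi$. Until the end of the proof of Theorem
\ref{fail}, the letters $x,v,p,d$ denote components along $\xi$. For bounded
$v$ put
\[
R_t=\int_t^T\tfrac12v^2ds+\varphi(x(T)),
\]
\[
y(t)=e_\theta^{-1}\big(\E[e_\theta(R_t)|\cF_t]\big),\qquad
p(t)=\frac{\E[e^{\theta R_t}\varphi'(x(T))|\cF_t]}{\E[e^{\theta R_t}|\cF_t]}.
\]
By \eqref{drifts} and martingale representation, these formulas define an
admissible process and a solution of \eqref{adj}. The process is an extremal if
$v=-p$. We first need minimizers in the given filtration.

\begin{lemma}\label{exist}
Let $\mathcal U(t)$ be nonempty, uniformly bounded, compact intervals with
predictable endpoints. For all $d$ outside a countable set,
$J(v)=\E e_\theta(R_0)$ attains its minimum over the predictable controls with
$v(t)\in\mathcal U(t)$. A minimizer satisfies $v=\hat v$, where $\hat v(t)$ is
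the projection of $-p(t-)$ on $\mathcal U(t)$.
\end{lemma}

\begin{proof}
Let $v$ be $\varepsilon$-optimal from $d$. The derivative of $J$ in the
direction $\hat v-v$ is
\[
\E\int_0^T\E[e^{\theta R_0}|\cF_t]\,(v+p)(\hat v-v)\,dt
\le-c\,\E\int_0^T|\hat v-v|^2dt,
\]
and the second derivative is bounded. A step of length $\sqrt\varepsilon$ shows
that $\E\int_0^T|\hat v-v|^2dt\le C\sqrt\varepsilon$. This proves the last
assertion.

Let $v'$ be $\varepsilon$-optimal from $d'>d$, and put $D=x'-x$. Suppose that
the first controller switches to $v'$ at time $t$. By Taylor's formula, $y(t)$
is replaced by $y'(t)-p'(t)D(t)+O(D(t)^2)$. The switch can be made on any event
of $\cF_t$, so
\[
\E\big(y-y'+p'D-CD^2\big)^+(t)\le C\varepsilon.
\]
Add the same inequality with the roles exchanged. Then
$\zeta=((p'-p)D-CD^2)^+$ satisfies $\E\zeta(t)\le C\varepsilon$.

Put $\gamma=(d'-d)e^{-CT}/2$. Since $\hat v'-\hat v\ge-(p'-p)^+$, we have, as
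long as $D\ge\gamma$,
\[
\dot D\ge-CD-\big(\zeta/\gamma+|v-\hat v|+|v'-\hat v'|\big).
\]
So $D$ can reach $\gamma$ only if the time integral of the bracket is at least
$\gamma$. The probability of this tends to $0$ with $\varepsilon$. As $D$ is
bounded,
\begin{equation}\label{order}
\E\int_0^T(x-x')^+dt\to0\qquad\text{as }\varepsilon\to0.
\end{equation}

For each $d$ choose a minimizing sequence $v^{d,i}$, and put
$X^{d,i}(t)=d+\int_0^tv^{d,i}ds$. Let $\psi_-(d)$ and $\psi_+(d)$ be the lower
and upper limits of $\E\int_0^TX^{d,i}dt$. For $d<d'$, \eqref{order} gives
$\psi_+(d)\le\psi_-(d')$ and
\[
\limsup_{i,j\to\infty}\E\int_0^T|X^{d',j}-X^{d,i}|dt\le\psi_+(d')-\psi_-(d).
\]
Thus $\psi_+$ is nondecreasing. At any of its continuity points $d$, the right
side tends to $0$ as $d'\downarrow d$, so $X^{d,i}$ is Cauchy in $L^1$.

The paths $X^{d,i}$ are uniformly Lipschitz. Along a subsequence, almost
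surely, they converge uniformly and their derivatives converge weakly in
$L^2(0,T)$. The limiting control has a predictable version with values in
$\mathcal U$. It is a minimizer by weak lower semicontinuity and Fatou's lemma.
\end{proof}

\begin{theorem}\label{fail}
(Failure of sufficiency.) Suppose that $\xi\cdot L$ has bounded variation for
some unit vector $\xi$. For every sufficiently small $T$ there are
$\varphi\in C_c^\infty(\R)$ and an initial state for which problem
\eqref{plain} has two extremals with different costs.
\end{theorem}

\begin{proof}
Write $T=\alpha^{-2}$ with $\alpha$ large, and put $\eta=1/100$. Choose
$\varphi_0\in C_c^\infty$ with $|\varphi_0'|\le1$ and $\varphi_0(s)=-|s|$ for
$1/2\le|s|\le3/2$. Let $\varphi(x)=\varphi_0(\alpha x)$. When $|v|\le\alpha$,
the variables $R_t$ are bounded independently of $\alpha$, and $|p|\le\alpha$.

Let $\Sigma(t)$ be the total variation of $\xi\cdot L$ on $[0,t]$. It is a
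subordinator, so $\Sigma(t)/t$ has a finite limit as $t\downarrow0$, almost
surely \cite[Theorem 43.20]{Sato}. Hence
\[
\varepsilon_\alpha:=\PP\big(\Sigma(t)>\eta\alpha t\text{ for some }t\le1\big)
\to0\qquad\text{as }\alpha\to\infty.
\]
Let $\tau=\inf\{t:\Sigma(t)>\eta\alpha t\}$. Then
$\PP(\tau\le T)\le\varepsilon_\alpha$. By independence and stationarity of
increments, also $\PP(\tau\le T|\cF_t)\le\varepsilon_\alpha$ on $\{t<\tau\}$.
For each sign put
\[
\mathcal U^\pm(t)=\pm[(1-\eta)\alpha,\alpha]\quad(t\le\tau),\qquad
\mathcal U^\pm(t)=[-\alpha,\alpha]\quad(t>\tau).
\]
By Lemma \ref{exist}, there is $d$ with $1/8<\alpha d<1/4$ for which both
constrained problems have minimizers $v^\pm$.

On $\{\tau>T\}$ we have $|\alpha x^\pm(T)-\alpha d\mp1|\le2\eta$, so
$\varphi'(x^\pm(T))=\mp\alpha$. Therefore
$|p^\pm(t)\pm\alpha|\le C\alpha\varepsilon_\alpha$ for $t<\tau$, with $C$
independent of $\alpha$. For large $\alpha$ it follows that $-p^\pm$ belongs to
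$\mathcal U^\pm$ almost everywhere. So $v^\pm=-p^\pm$, and both processes are
extremals of the unconstrained problem.

Finally, $|R_0^\pm+\frac12\pm\alpha d|\le3\eta$ on $\{\tau>T\}$. Hence, for
large $\alpha$,
\[
y^-(0)-y^+(0)\ge2\alpha d-6\eta-C\varepsilon_\alpha>0.
\]
\end{proof}

\begin{theorem}\label{iff}
(Exact criterion for balanced noise.) Fix $n$, $\theta$ and $\sigma$, and let
$m$ be balanced. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $L$ has unbounded variation in every direction.
\item[(b)] The test $(\mathbf H_3)$ holds.
\item[(c)] For all data, \eqref{HJB} has a smooth solution.
\item[(d)] For all data and initial states, there is exactly one extremal.
\item[(e)] For all data and initial states, every extremal is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{bal} and Theorem \ref{smooth} give
(a)$\Rightarrow$(b)$\Rightarrow$(c). By Theorem \ref{NSC}, (c) implies (d) and
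(e). By Theorem \ref{fail}, each of these implies (a).
\end{proof}

\section{Example: Cash flow with several lines}

Return to \eqref{cash}, with $\sigma=0$ and $\Phi\in C_b^\infty$. Suppose that
the lines are independent, with L\'evy measures $m_1,\dots,m_n$. Every unit
vector has a coordinate of size at least $n^{-1/2}$. So $(\mathbf H_3)$ holds,
with $\kappa=1/(2\sqrt n)$, whenever
\[
\sum_k2^{-k}\min_im_i\big(2^{-k-1}<|\lambda|\le2^{-k}\big)=\infty.
\]
This covers tempered stable lines with any indices in $[1,2)$. The SMP then has
the single solution $v=-\nabla V(t,x)$, whatever the shape of the penalty. If
instead one line has compound Poisson or variance gamma claims, Theorem
\ref{fail} applies.

We now show that (a) does not imply (c) for general $m$. There are two lines,
the matrix $B$ rotates the reserves, and only the first line is penalized.

\begin{theorem}\label{rot}
For every $\theta$ there is a symmetric pure-jump L\'evy process in $\R^2$,
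with bounded jumps and unbounded variation in every direction, that has the
following property. For $T=1$, $b=f=0$, $\ell=|v|^2/2$, a skew-symmetric matrix
$B$, and $\Phi(x)=\varphi(x_1)$ with a suitable $\varphi\in C_c^\infty(\R)$,
equation \eqref{HJB} has no smooth solution.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Choose $B$ so that
$e^{sB^\top}e_1=\xi(s):=(\cos s,\sin s)$. For $k\ge0$ let $s_k=1-2^{-k}$. The
jumps of \emph{level $k$} are $\pm\varepsilon_k(-\sin s_k,\cos s_k)$, each at
rate $4^k/(2\varepsilon_k)$. The numbers $\varepsilon_k$ will be chosen
inductively, so that $\beta_k:=4^k\varepsilon_k$ satisfies $\beta_0\le1$ and
$\beta_{k+1}\le\beta_k/2$. The levels from $k$ onwards then have total second
moment at most $2\beta_k$. For every real $s$,
\[
\int|\lambda\cdot\xi(s)|\,m(d\lambda)=\sum_k4^k|\sin(s-s_k)|=\infty,
\]
because $|\sin(s-s_k)|\ge c2^{-k}$ for large $k$. So $L$ has unbounded
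variation in every direction.

Fix a compactly supported function that equals $-|z|$ on $[-1,1]$ and is
$C^\infty$ away from $0$. Let $\varphi$ be its mollification at a small width,
to be chosen after $\varepsilon_0$. The bounds for $|\varphi|$ and
$|\varphi'|$, and the upper bound for $\varphi''$, do not depend on the width.
By Lemmas \ref{lip} and \ref{basic}, the constants $c,C,C_1$ below therefore
depend neither on the width nor on the $\varepsilon_k$.

\emph{Step 2: transport of curvature.} Suppose that a smooth solution $w$
exists. For real $h$, the function $w(t,x+he^{(t-1)B}e_2)$ is another one. By
uniqueness, $w(1-s,x)=\tilde w(s,\xi(s)\cdot x)$, where
\[
\partial_s\tilde w+\frac{\tilde w_z^2}{2(1+\theta\tilde w)}=\cL_s\tilde w.
\]
Here $\cL_s$ is the generator of the projected jumps
$\pm\varepsilon_k\sin(s-s_k)$. Put $G=C_1-\tilde w_{zz}\ge1$ and
$u=\tilde w_z/(1+\theta\tilde w)$. Differentiating twice gives
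\begin{equation}\label{FP}
\partial_sG+\partial_z(uG)-\cL_sG\ge-CG,\qquad u_z\le C-cG.
\end{equation}

Let $r_k$ be the total rate of the levels below $k$. Since $G\ge0$, these
levels contribute at least $-r_kG$ to $\cL_sG$. Suppose that $G(s',\cdot)$ has
integral at least $\gamma$ over an interval. Start a particle $Z$ at time $s'$
from the normalized restriction of $G(s',\cdot)$ to that interval. Let it move
with drift $u$ and with the projected jumps of the levels from $k$ onwards.
Comparing \eqref{FP} with the Fokker--Planck equation of $Z$ gives
\begin{equation}\label{push}
G(s,z)\,dz\ge\gamma e^{-C-r_k}\,\PP(Z(s)\in dz),\qquad s'\le s\le1.
\end{equation}
Let $Z'$ be an independent copy of $Z$, and put $D=Z-Z'$. If
$\PP(|D(s)|\le l)\ge1/2$, then some interval of length $2l$ contains $Z(s)$
with probability at least $1/2$.

We prove the following statement by induction, for a fixed $C_2\ge1$.
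\begin{quote}
$(\ast_k)$ The function $G(s_k,\cdot)$ has integral at least $\gamma_k$ over an
interval of length $C_2\sqrt{\beta_k}$, where $\gamma_k>0$ depends only on
$\varepsilon_0,\dots,\varepsilon_{k-1}$.
\end{quote}
Statement $(\ast_0)$ holds with $\gamma_0=e^{-|\theta|}$ if the mollification
width is small enough. Assume $(\ast_k)$.

\emph{Step 3: the front sharpens while level $k$ is almost tangent to it.}
Start $Z$ at time $s_k$ from the interval in $(\ast_k)$, using the levels from
$k$ onwards. Put $\gamma'=\gamma_ke^{-C-r_k}$ and
$\chi(z)=(z^2+\beta_{k+1})^{1/2}$. We estimate the drift of $\chi(D)$ on an
interval $[s_k,s_k+\tau]$.

Level $k$ contributes at most $2\cdot4^k\tau$, since $|\chi'|\le1$ and its
projected jumps are at most $\varepsilon_k\tau$. The higher levels contribute
at most $2\sqrt{\beta_{k+1}}$, by symmetry and the bound
$\chi''\le\beta_{k+1}^{-1/2}$. Let $O_s$ be the distribution function of
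$Z(s)$, which is continuous by \eqref{push}. By \eqref{FP} and \eqref{push},
\[
\chi'(D)\big(u(s,Z)-u(s,Z')\big)
\le C\chi(D)-c\gamma'|\chi'(D)|\,|O_s(Z)-O_s(Z')|.
\]
The variables $O_s(Z)$ and $O_s(Z')$ are independent and uniform. So they
differ by more than $1/8$ with probability at least $3/4$. Also
$|\chi'(D)|\ge1/\sqrt2$ when $D^2>\beta_{k+1}$. Thus, at any time when
$\PP(D^2\le\beta_{k+1})<1/2$,
\begin{equation}\label{virial}
\frac d{ds}\E\chi(D)\le C\,\E\chi(D)+2\cdot4^k\tau+2\sqrt{\beta_k}-c_1\gamma'
\end{equation}
with a fixed $c_1>0$. Initially $\E\chi(D)\le(C_2+1)\sqrt{\beta_k}$.

Take $\tau=\min(2^{-k-1},\,c_1\gamma'4^{-k}/8)$. Neither $\gamma'$ nor $\tau$
depends on $\varepsilon_k$. We now choose $\varepsilon_k$ so small that
\[
\big(C(C_2+1)+2\big)\sqrt{\beta_k}\le\frac{c_1\gamma'}4,\qquad
(C_2+1)\sqrt{\beta_k}<\frac{c_1\gamma'\tau}2,\qquad
kC_2\sqrt{\beta_k}\le\gamma_k.
\]
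If \eqref{virial} held throughout $[s_k,s_k+\tau]$, then $\E\chi(D)$ would
decrease at rate at least $c_1\gamma'/2$ and become negative. So
$\PP(D^2\le\beta_{k+1})\ge1/2$ at some time $s'\in[s_k,s_{k+1}]$. By
\eqref{push}, $G(s',\cdot)$ has integral at least $\gamma'/2$ over an interval
of length $2\sqrt{\beta_{k+1}}$.

\emph{Step 4: part of the front survives the rotation.} Start a new particle at
time $s'$ from this last interval, using the levels from $k+1$ onwards. Since
$u_z\le C$,
\[
\frac d{ds}\E D^2\le C\,\E D^2+4\beta_{k+1}.
\]
Hence $\E D(s_{k+1})^2\le C\beta_{k+1}$, with $C$ independent of $k$ and of
$C_2$. If $C_2$ was fixed large enough, Chebyshev's inequality and \eqref{push}
give $(\ast_{k+1})$ with $\gamma_{k+1}=\frac14\gamma'e^{-C-r_{k+1}}$.

The choices of the $\varepsilon_k$ and of $\varphi$ involve only the fixed
constants, and not $w$. By $(\ast_k)$ and the third condition on
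$\varepsilon_k$, we have $\sup_zG(s_k,z)\ge k$ for every $k$. This contradicts
the boundedness of $D^2w$.
\end{proof}

\section{Conclusion and Remarks}

For drift control with additive noise and data satisfying $(\mathbf H_1)$ and
$(\mathbf H_2)$, the test $(\mathbf H_3)$ replaces both the convexity in the
state and the monotonicity assumed in \cite{KC}. It does so in every dimension,
on every horizon and for every risk parameter. It is necessary and sufficient
when the L\'evy measure is balanced. Our system is more special than that of
\cite{KC} in other respects. The noise coefficients depend on neither the state
nor the control, and the backward component is the certainty equivalent.

For unbalanced measures we do not have an exact criterion. Unbounded variation
in every direction is necessary, both for smoothness and for sufficiency of the
SMP. By Theorem \ref{rot}, it is not enough for smoothness. We do not know
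whether it is always enough for sufficiency. If it is, the proof cannot pass
through a smooth solution of the Bellman equation.

\end{document}
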